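\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks

\begin{document}

\title{Single-Bus Power Balancing with Heterogeneous Generators: The Exact Safety Factor of the Ramp-Duration Test and the $K$-Divisibility Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generators with output ranges $G_j$ and ramp limits $R_j$ can change their total output over $\tau$ slots by at most $\Omega(\tau)=\sum_j\min\{G_j,R_j\tau\}$. Comparing this curve with the swings of the net load is a natural adequacy test, but passing it does not guarantee balance. We find the exact margin that does. We consider a single bus, equal upward and downward ramp limits, and a freely chosen initial dispatch. A load that is known in advance and stays within the fleet's capacity can be followed exactly whenever its swings are at most $\Omega/\gamma_*$, where $\gamma_*=1/(1-\sin D)=3.0638\ldots$ and $D=\cos D$. No smaller factor works for all fleets. We also give a distributed real-time algorithm that needs no statistics and one broadcast number per slot. It succeeds with any factor above $\Gamma=3.5911\ldots$, the root of $\Gamma\ln\Gamma=\Gamma+1$. Finally, when range and ramp are measured by two arbitrary norms, the exact factor is $\Gamma$. This determines the Brudnyi--Krugljak $K$-divisibility constant of interpolation theory, for which the best earlier upper bound known to us is $3+2\sqrt2$.
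\end{abstract}

\section{Introduction}
Wind and solar output fluctuates over seconds, minutes, and hours at once. The generators that absorb these fluctuations differ widely: some are fast and small, while others are slow and large. An operator needs to know whether such a fleet can keep the grid balanced, and how to share the work among its members as the load unfolds.

Sun, Dong, and Liang \cite{sun} study real-time balancing on one time scale, with storage, flexible loads, and one conventional generator (CG). For i.i.d.\ inputs, they bound the optimality gap of a distributed Lyapunov algorithm. The bound contains a ramping term that vanishes only when the CG can cross its whole range in one slot. They observe that identical CGs can be merged into one. For heterogeneous CGs they extend the algorithm, but derive no bound. In this paper, we ask how much a heterogeneous fleet can be guaranteed to balance, on all time scales together and for arbitrary ramp limits.

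Describing flexibility by magnitude and duration is established practice \cite{makarov}, and ramp adequacy is screened over multiple durations in \cite{zhang}. For storage fleets that only discharge, one aggregate curve characterizes feasibility exactly \cite{evans,cruise}. When units move in both directions, a common approach is to use inner approximations of the aggregate feasible set \cite{hao,elsaadany}. Other works design real-time policies for ramp-constrained dispatch \cite{qinramp,zhao} or for storage \cite{qinomg}.

The results closest to ours come from a different field. As Section~\ref{sec:norms} explains, dividing a load among generators is an instance of $K$-divisibility, a basic theorem of real interpolation due to Brudnyi and Krugljak \cite{bk}. Their theorem already implies that some fleet-independent margin suffices for a load known in advance, up to a constant offset. Its constant was reduced to $8$ by Cwikel \cite{cwikel} and to $3+2\sqrt2$ by Cwikel, Jawerth, and Milman \cite{cjm}. The lower bounds that we know of, due to Krugljak, Podogova, and Shvartsman and reviewed in \cite{ameur}, are below $2$. To our knowledge, the best constant has remained open, both in general and for the couple of bounded and Lipschitz functions that arises in power balancing. Table~\ref{tab:lit} summarizes the comparison.

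\begin{table}[t]
\caption{Bounds on the smallest sufficient factor}
\label{tab:lit}
\centering
\begin{tabular}{l|c|c}
\hline
Setting & From \cite{cjm} & This paper\\
\hline
Single bus, load known & $\le5.83$ (up to offset) & $=3.0638\ldots$\\
Single bus, real time & -- & in $[3.0638,3.5912]$\\
Two arbitrary norms & $\le5.83$ & $=3.5911\ldots$\\
\hline
\end{tabular}
\end{table}

We make three contributions. The first two assume a single bus, symmetric ramp limits, and a free initial dispatch.
\begin{itemize}
\item For loads known in advance, we show that the smallest safety factor valid for all fleets and horizons is exactly $\gamma_*=3.0638\ldots$ (Theorem~\ref{th:main}).
\item We give a distributed real-time algorithm that balances exactly with any factor above $\Gamma=3.5911\ldots$ (Theorem~\ref{th:rt}). Hence, in the worst case over fleets, foresight reduces the required margin by less than $15\%$. We do not determine the exact real-time factor.
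\item We show that the $K$-divisibility constant over all Banach couples equals $\Gamma$ (Theorem~\ref{th:k}).
\end{itemize}

Several tools are borrowed. Telescoping along a geometric sequence of approximations goes back to \cite{bk,cwikel,cjm}. Shifting such a sequence at random is familiar from search and latency problems \cite{krt,gk}, and $\Gamma$ is the constant found in \cite{gk}. The proof of Theorem~\ref{th:main} uses a level-set reduction as in \cite{chan} and the solution path of nearly isotonic regression \cite{tht}. Its new ingredients are a randomized hysteresis rule along that path and a matching extremal load.

Section~\ref{sec:sys} sets up the model. Section~\ref{sec:exact} gives the exact factor, Section~\ref{sec:rt} the real-time algorithm, and Section~\ref{sec:norms} the result for general norms. Section~\ref{sec:con} concludes. All proofs are in the appendices.

\section{System Model and Problem Statement}\label{sec:sys}
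\subsection{System Model}
Time is slotted, with $t\in\{0,\ldots,H\}$, and all quantities are energies per slot.

\subsubsection{Net Load}
Let $d_t$ be the served load minus the contribution of renewable generation and storage. We make no statistical assumption on $d$.

\subsubsection{CGs}
There are $M$ CGs. The $j$-th has range $G_j>0$ and ramp limit $R_j>0$, and its output satisfies
\begin{align}\label{eq:gen}
0\le g_{j,t}\le G_j,\qquad |g_{j,t}-g_{j,t-1}|\le R_j .
\end{align}
In the notation of \cite{sun}, $G_j$ is $g_{\max}$ and $R_j$ is $rg_{\max}$. The operator chooses the initial outputs $g_{j,0}$. The total capacity is $\bar G=\sum_jG_j$, and the \emph{capability curve} is the concave function
\begin{align}\label{eq:Omega}
\Omega(\tau)=\sum_{j=1}^M\min\{G_j,R_j\tau\},\qquad\tau\ge0 .
\end{align}

\subsubsection{External Markets}
The imbalance $d_t-\sum_jg_{j,t}$ is traded externally. We say that the fleet \emph{follows} $d$ if some outputs satisfying \eqref{eq:gen} make the imbalance zero in every slot.

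\subsection{Problem Statement}
A load \emph{passes the test with factor $\gamma$} if $0\le d_t\le\bar G$ for all $t$ and
\begin{align}\label{eq:test}
|d_t-d_s|\le\Omega(t-s)/\gamma\qquad\text{for all }s<t .
\end{align}
Every load that the fleet follows passes with factor $1$. The converse fails already for two CGs. Take $(G_1,R_1)=(5,1)$ and $(G_2,R_2)=(4,2)$. The load $0,3,6,3,6,9$ passes with factor $1$. Each step uses both ramp limits in full, so the second CG would need a range of $6$.

This leads to two problems.

\textbf{P1}: Find the smallest $\gamma$ such that every fleet, over every horizon, follows every load that passes with factor $\gamma$.

\textbf{P2}: Find a factor $\gamma$ and a rule achieving the same in real time, with $g_{j,t}$ depending only on the fleet and on $d_0,\ldots,d_t$.

\textbf{Remarks:} Both problems concern feasibility. Generation costs, unit commitment, and network constraints are not modeled.

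\section{Exact Safety Factor for Power Balancing}\label{sec:exact}
\subsection{Main Result}
Let $D=0.7390\ldots$ be the solution of $D=\cos D$, and define
\begin{align}\label{eq:const}
k=\frac{1-\sin D}{\cos D},\qquad
\gamma_*=\frac1{kD}=\frac1{1-\sin D}.
\end{align}

\begin{theorem}\label{th:main}
In the model of Section~\ref{sec:sys}, the answer to \textbf{P1} is $\gamma_*=3.0638\ldots$. That is,
\begin{enumerate}
\item every fleet follows every load that passes the test with factor $\gamma_*$; and
\item for each $\gamma<\gamma_*$, some fleet cannot follow some load that passes with factor $\gamma$, even if the load is known in advance.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:suff} and \ref{app:nec}.
\end{IEEEproof}

\textbf{Remarks:}
\begin{itemize}
\item The factor does not depend on the number of CGs, the spread of their speeds, or the horizon. In particular, meeting the swings of all durations at once costs only a constant factor over meeting each duration separately.
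\item The fleets in Theorem~\ref{th:main}.2 contain many CGs whose crossing times $G_j/R_j$ are widely separated. A particular fleet may need a smaller margin.
\end{itemize}

The test also controls the imbalance of loads that fail it. Define
\[
\epsilon(\gamma)=\tfrac12\max_{s\le t}\big\{|d_t-d_s|-\Omega(t-s)/\gamma\big\}\ge0 .
\]

\begin{pro}\label{pro:peak}
Suppose that $d$ is known in advance and $0\le d_t\le\bar G$. The smallest achievable peak imbalance $\max_t|d_t-\sum_jg_{j,t}|$ lies between $\epsilon(1)$ and $\epsilon(\gamma_*)$.
\end{pro}
\begin{IEEEproof}
See Appendix~\ref{app:peak}.
\end{IEEEproof}

\subsection{Discussion on Storage Fleets}
Consider lossless storage units that may charge from the bus and have equal charging and discharging limits. The energy state of each unit obeys \eqref{eq:gen}, with $G_j$ its capacity and $R_j$ its rate limit. Let $d_t$ be the initial total stock plus the cumulative energy surplus. Then Theorem~\ref{th:main} and Theorem~\ref{th:rt} below apply without change, provided that the operator chooses how the initial stock is divided. The exact curve test for discharge-only fleets \cite{evans,cruise} therefore extends to two-way operation with a known profile at the price of exactly the factor $\gamma_*$.

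\section{Real-Time Algorithm and Distributed Implementation}\label{sec:rt}
\subsection{Description of Real-Time Algorithm}
The algorithm divides the load among virtual generators and assigns a fixed share of each to every CG. Fixed shares are a standard device in robust dispatch (e.g., \cite{zhao}). The next lemma says when suitable shares exist. It is a form of Blackwell's comparison theorem for dichotomies \cite{blackwell}.

\begin{lemma}\label{lem:split}
Let finitely many pairs $(G_i',R_i')$ of positive numbers satisfy $\sum_i\min\{G_i',R_i'\tau\}\le\Omega(\tau)$ for all real $\tau>0$. Then there are $\lambda_{ij}\ge0$ such that, for all $i$ and $j$,
\begin{align}\label{eq:split}
\sum_j\lambda_{ij}=1,\quad\sum_i\lambda_{ij}G_i'\le G_j,\quad\sum_i\lambda_{ij}R_i'\le R_j .
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:split}.
\end{IEEEproof}

Let $\Gamma$ solve $\Gamma\ln\Gamma=\Gamma+1$. Elementary calculus gives $\Gamma=\min_{x>1}(1+x)/\ln x$. Fix an integer $m\ge1$ and put
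\[
\Gamma_m=\Gamma^{1+1/m},\qquad\omega=\Omega/\Gamma_m,\qquad\bar\omega=\bar G/\Gamma_m .
\]
Define $E(\rho)=\max_{\tau\ge0}\{\omega(\tau)-\rho\tau\}$, which is nonincreasing in $\rho\ge0$. Let $\rho_0=\sum_jR_j/\Gamma_m$ and
\[
I=\Big\lfloor m\log_\Gamma\frac{\sum_jR_j}{\min_jR_j}\Big\rfloor .
\]
Set $\rho_i=\rho_0\Gamma^{-i/m}$ for $-m<i\le I$, and $\rho_i=0$ for $i>I$. Write $E_i=E(\rho_i)$, so that $E_i=0$ for $i\le0$ and $E_i=\bar\omega$ for $i>I$. For $-m<i\le I$, virtual generator $i$ has parameters
\begin{align}\label{eq:virtual}
G_i'=\frac{2(E_{i+m}-E_i)}m,\qquad R_i'=\frac{\rho_i+\rho_{i+m}}m .
\end{align}
Those with $G_i'=0$ produce nothing and receive no shares. Below, $\clip(x;A)$ is the point of the interval $A$ nearest to $x$, and $[x\pm y]$ denotes $[x-y,x+y]$.

\begin{algorithm}[t]
\caption{Real-time balancing with heterogeneous CGs.}
\label{alg:rt}
Solve \eqref{eq:split} for the parameters \eqref{eq:virtual}. On observing $d_0$, set $c=\clip(d_0;[\bar\omega,\bar G-\bar\omega])$, $v_{i,-1}=d_0$, and
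\[
b_j=\frac{c-\bar\omega}{\bar G-2\bar\omega}\Big(G_j-\sum_i\lambda_{ij}G_i'\Big).
\]
In each slot $t$, observe $d_t$ and put $u_{i,t}=c$ for $i>I$.
\begin{enumerate}
\item For $i=I,I-1,\ldots,1-m$, compute\\
$v_{i,t}=\clip(d_t;[v_{i,t-1}\pm\rho_i])$,\\
$u_{i,t}=\clip(v_{i,t};[u_{i+m,t}\pm(E_{i+m}-E_i)])$,\\
$y_{i,t}=(u_{i,t}-u_{i+m,t}+E_{i+m}-E_i)/m$.
\item Dispatch $g_{j,t}=b_j+\sum_i\lambda_{ij}y_{i,t}$.
\end{enumerate}
\end{algorithm}

\subsection{Performance Analysis}
\begin{theorem}\label{th:rt}
In the model of Section~\ref{sec:sys}, for every fleet and every $m\ge1$, Algorithm~\ref{alg:rt} is well defined. If the load passes the test with factor $\Gamma_m$, its outputs satisfy \eqref{eq:gen} and $\sum_jg_{j,t}=d_t$ in every slot.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rt}.
\end{IEEEproof}

\textbf{Remarks:} The algorithm does not use the horizon. Since $\Gamma_m\to\Gamma$, the infimum of the factors achievable in \textbf{P2} lies in $[\gamma_*,\Gamma]$. The lower end follows from Theorem~\ref{th:main}.2.

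\subsection{Distributed Implementation}
The shares are computed once, by linear programming. After that, the aggregator broadcasts only $d_t$. Each CG runs Step~1 locally, in $O(I+m)$ operations, and applies its own shares. No messages are returned, and no iteration is needed within a slot.

\section{General Range and Ramp Constraints}\label{sec:norms}
Now let range and ramp be measured by two arbitrary norms $\|\cdot\|_0$ and $\|\cdot\|_1$. This allows, for example, vector-valued outputs. Unit $j$ may produce any $a_j$ with $\|a_j\|_0\le G_j$ and $\|a_j\|_1\le R_j$. The swings of a target $a$ are measured by Peetre's functional
\[
K(\tau,a)=\inf_v\big\{\|a-v\|_0+\tau\|v\|_1\big\}.
\]
For scalar loads modulo constants, take $\|d\|_0=\max d-\min d$ and $\|d\|_1=\max_t|d_t-d_{t-1}|$. It is classical that $K(\cdot,d)$ is then the least concave majorant of the largest swing over at most $\tau$ slots. So \eqref{eq:test} reads $K(\cdot,d)\le\Omega/\gamma$.

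The \emph{$K$-divisibility constant} of a Banach couple $(A_0,A_1)$ is the infimum of the $\gamma$ with the following property \cite{bk}. Whenever $K(\cdot,a)\le\sum_n\varphi_n$, with $\varphi_n\ge0$ concave on $(0,\infty)$ and $\sum_n\varphi_n(1)<\infty$, one can write $a=\sum_na_n$ in $A_0+A_1$ with $K(\cdot,a_n)\le\gamma\varphi_n$.

\begin{theorem}\label{th:k}
The following hold.
\begin{enumerate}
\item For any two norms on a finite-dimensional space and any fleet, $K(\cdot,a)\le\Omega/\Gamma$ implies $a=\sum_ja_j$ with $\|a_j\|_0\le G_j$ and $\|a_j\|_1\le R_j$.
\item No smaller factor has this property for all such norms and fleets.
\item The supremum of the $K$-divisibility constants of all Banach couples is $\Gamma=3.5911\ldots$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:k}.
\end{IEEEproof}

\textbf{Remarks:} Theorem~\ref{th:main} gives the corresponding sharp factor for bounded and Lipschitz sequences, uniformly in their length. Since $\gamma_*<\Gamma$, a scalar load is strictly easier to divide than a general target.

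\section{Conclusion and Future Work}\label{sec:con}
On a single bus with symmetric ramp limits and a free initial dispatch, one curve certifies what a heterogeneous fleet can balance. The necessary and sufficient margin is $\gamma_*$ for known loads, and any margin above $\Gamma$ suffices in real time. For general norms the exact margin is $\Gamma$, which is also the $K$-divisibility constant.

Two questions remain. The first is the exact real-time factor within $[\gamma_*,\Gamma]$. The second is the analogous test for generators and storage operated jointly, where energy, power, and ramp give three norms instead of two.

\appendices

\section{Proof of Theorem~\ref{th:main}.1}\label{app:suff}
For $p=(p_0,\ldots,p_{H+1})$, write $\langle p,g\rangle=\sum_{t=0}^H(p_t-p_{t+1})g_t$. Every linear functional of $g$ has this form. Let $h_j(p)$ be the maximum of $\langle p,g_j\rangle$ subject to \eqref{eq:gen}. By convex separation, it suffices to prove
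\begin{align}\label{eq:goal}
\langle p,d\rangle\le\sum_jh_j(p)\qquad\text{for all }p.
\end{align}
Linear programming duality gives
\begin{align}\label{eq:dual}
h_j(p)=\min_c\Big\{G_j\sum_{t=0}^H(c_t-c_{t+1})^++R_j\sum_{t=1}^H|p_t-c_t|\Big\},
\end{align}
where $c$ ranges over sequences with $c_0=p_0$ and $c_{H+1}=p_{H+1}$. Throughout, $\sgn0=1$.

\begin{lemma}\label{lem:red}
It suffices to prove \eqref{eq:goal} for $p=f\in\{-1,1\}^{H+2}$ with $f_0=-1$ and $f_{H+1}=1$, for every horizon and every $d\ge0$ satisfying \eqref{eq:test} with $\gamma=\gamma_*$.
\end{lemma}
\begin{IEEEproof}
Let $f^\lambda=\sgn(p-\lambda)$. Then $\langle p,d\rangle=\frac12\int\langle f^\lambda,d\rangle\,d\lambda$. If $c$ is optimal in \eqref{eq:dual}, then $\sgn(c-\lambda)$ is admissible for $f^\lambda$, and half the integral of its cost is the cost of $c$. Thus $h_j(p)\ge\frac12\int h_j(f^\lambda)\,d\lambda$, and sign sequences $f$ suffice.

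The substitution $(f,d,g_j)\mapsto(-f,\bar G-d,G_j-g_j)$ preserves both \eqref{eq:goal} and the test. So assume $f_0=-1$.

If also $f_{H+1}=-1$, subtract $\min d$ from $d$, which leaves $\langle f,d\rangle$ unchanged. Take an integer $L\ge\max_jG_j/R_j$. Extend $d$ by $L$ constant slots, followed by a linear descent to $0$ over $L$ slots. Condition \eqref{eq:test} persists, because $0\le d\le\bar G/\gamma_*$, $\Omega(L)=\bar G$, and $\Omega$ is concave and nondecreasing. Extend $f$ by $-1$'s and a final $+1$. This subtracts twice the last value of $g$ from $\langle f,g\rangle$. Hence $\langle f,d\rangle$ is unchanged and no $h_j(f)$ increases.
\end{IEEEproof}

Fix such $f$ and $d$. We deform $f$ along the path of \cite{tht}, which we describe directly. Partition $\{1,\ldots,H\}$ into \emph{cells}, initially the maximal runs of $f$, and let $u(0)=f$. A boundary between two cells is \emph{descending} if the left value is larger, and \emph{ascending} otherwise. The two outer boundaries count as ascending.

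As the parameter $s$ increases, mass crosses each descending boundary from left to right at unit rate, and $u(s)$ stays constant on each cell. Thus the value of a cell $J$ has velocity $1/|J|$ if only its left boundary descends, $-1/|J|$ if only its right boundary descends, and $0$ otherwise. Adjacent cells merge when their values meet.

A boundary keeps its type until it disappears, and all values stay in $[-1,1]$. While a descending boundary exists, $\sum_ttu_t$ grows at rate at least $1$. So from some finite $s_\infty$ on, $u$ is constant in $s$ and nondecreasing in $t$.

\begin{lemma}\label{lem:flow}
At $s=G_j/R_j$, we have $R_j\sum_{t=1}^H(1-|u_t(s)|)\le h_j(f)$.
\end{lemma}
\begin{IEEEproof}
Let $z_t=\sum_{i=1}^t(f_i-u_i(s))$, so that $z_0=z_H=0$. The derivative of $z_t$ in $s$ is $1$ at descending boundaries, $0$ at ascending ones, and affine in $t$ within a cell. Hence $0\le z_t\le s$. Clipping shows that \eqref{eq:dual} has a minimizer $c$ with entries in $[-1,1]$. For this $c$,
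\begin{align*}
\sum_{t=1}^H(1-|u_t|)&\le\sum_{t=1}^H(1-c_tu_t)\\
&=\sum_{t=1}^H|f_t-c_t|+\sum_{t=1}^{H-1}z_t(c_t-c_{t+1}),
\end{align*}
which is at most $h_j(f)/R_j$.
\end{IEEEproof}

Next, draw a threshold $a\in[k^2,1]$ with density $k/(D(k^2+a^2))$, and put $b=k^2/a$. This density integrates to $1$, because $k=\tan(\pi/4-D/2)$. A change of variable shows that $b$ has the same law as $a$.

We attach labels $\ell_t(s)\in\{-1,1\}$ to the positions, with $\ell_0=-1$ and $\ell_{H+1}=1$ fixed. For $s\ge s_\infty$, let $\ell_t=\sgn u_t$. Now let $s$ \emph{decrease} to $0$, so that cells only split. A cell labeled $-1$ \emph{flips} to $+1$ when its value reaches $a$. A cell labeled $+1$ flips to $-1$ when its value reaches $-b$. Almost surely, neither threshold is the value of a cell at $s=0$ or at a merging time. Flips then occur only on moving cells, there are finitely many, and $\ell(0)=f$.

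Let $\mathcal J$ be the list of flipped cells. Each flip adds $\pm2$ to $\ell$ on an interval $J$, and so changes $\langle\ell,d\rangle$ by $\pm2(d_{\max J}-d_{\min J-1})$. The sequence $\ell(s_\infty)$ has a single, upward jump, so $\langle\ell(s_\infty),d\rangle\le0$. Therefore
\begin{align}\label{eq:match}
\langle f,d\rangle\le\frac2{\gamma_*}\sum_{J\in\mathcal J}\Omega(|J|).
\end{align}

To bound the right-hand side, define
\begin{align*}
W(x,-1)&=A(1+x),&A&=\frac{2+b-a}{2(a+b)},\\
W(x,+1)&=B(1-x),&B&=\frac{2+a-b}{2(a+b)} .
\end{align*}
Then $A+B=2/(a+b)\ge1$, and
\begin{align}\label{eq:Wdiff}
W(x,-1)-W(x,+1)=\frac{b-a+2x}{a+b},
\end{align}
which equals $1$ at $x=a$ and $-1$ at $x=-b$.

\begin{lemma}\label{lem:pot}
For each $s>0$, almost surely
\[
\sum_{J\in\mathcal J}\min\{s,|J|\}\le\Phi(s):=\sum_{t=1}^HW(u_t(s),\ell_t(s)).
\]
\end{lemma}
\begin{IEEEproof}
We claim that the label pattern $(+,-)$ occurs only across descending boundaries, and $(-,+)$ only across ascending ones. This holds at $s_\infty$, and splitting preserves it. A cell that flips to $+1$ is rising as $s$ decreases, so its left boundary ascends and its right boundary descends. By the claim, both neighbors are labeled $-1$. The flip therefore preserves the claim and creates exactly one new pattern $(+,-)$. Flips to $-1$ are symmetric. Consequently, the number $N(s)$ of patterns $(+,-)$ equals the number of flips at parameters larger than $s$.

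Now let $s$ increase from $0$, where $\Phi(0)=0$. By \eqref{eq:Wdiff}, $\Phi$ jumps up by $|J|$ at the flip of $J$. Between flips, transfer across a descending boundary contributes $0$ to $\Phi'$ if the two labels agree, and $A+B$ otherwise. So $\Phi'=(A+B)N\ge N$. Since $N$ is nonincreasing, $\Phi(s)$ is at least $sN(s)$ plus the total length of the cells flipped below $s$.
\end{IEEEproof}

\begin{lemma}\label{lem:avg}
For all $t$ and $s$, with $x=u_t(s)$,
\[
\E\,W(x,\ell_t(s))\le\tfrac12\gamma_*(1-|x|).
\]
\end{lemma}
\begin{IEEEproof}
The value $x$ does not depend on $a$. Decreasing $a$ lowers both thresholds $a$ and $-b$, while the starting labels stay the same. So $\ell_t(s)$ is nonincreasing in $a$.

Suppose $x\ge0$. The label is $+1$ whenever $a<x$. Hence, for some $a_0\in[\max\{x,k^2\},1]$, it is $+1$ for $a<a_0$ and $-1$ for $a>a_0$. By \eqref{eq:Wdiff},
\begin{align*}
\E W&=(1-x)\,\E B+\frac kD\int_{a_0}^1\frac{k^2-a^2+2xa}{(k^2+a^2)^2}\,da\\
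&=(1-x)\,\E B+\frac kD\Big[\frac{a-x}{k^2+a^2}\Big]_{a_0}^1\\
&\le(1-x)\Big(\E B+\frac k{D(1+k^2)}\Big).
\end{align*}
Since $(a,b)$ and $(b,a)$ have the same law,
\[
\E B=\E\frac1{a+b}=\frac{1-k^2}{2kD(1+k^2)} .
\]
Thus $\E W\le(1-x)/(2kD)$. For $x<0$, exchange $a$ with $b$ and reverse all signs.
\end{IEEEproof}

Applying Lemmas~\ref{lem:flow}--\ref{lem:avg} at $s=G_j/R_j$ gives
\[
\E\sum_{J\in\mathcal J}\min\{G_j,R_j|J|\}\le\tfrac12\gamma_*h_j(f).
\]
Summing over $j$ and taking expectations in \eqref{eq:match} yields \eqref{eq:goal}.

\section{Proof of Theorem~\ref{th:main}.2}\label{app:nec}
Suppose that $\gamma$ is a sufficient factor in \textbf{P1}. A larger factor is then sufficient too, so we may assume $\gamma\ge1$. We show that $\gamma\ge\gamma_*$. The first step turns a random sign sequence into a fleet and a deterministic load.

\begin{lemma}\label{lem:embed}
Let $\sigma_0=1$, let $\sigma_1,\ldots,\sigma_n$ be random signs, and let $Y$ be a bounded random variable. Suppose that $Y_i=\E[Y\mid\sigma_0,\ldots,\sigma_i]$ satisfies $|Y_i|\le\rho_i$, where $0<\rho_0<\cdots<\rho_n$. Then
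\[
\E[\sigma_nY]\le\gamma\Big(\rho_0+\sum_{j=1}^n(\rho_j-\rho_{j-1})\,\E|\sigma_n-\sigma_{j-1}|\Big).
\]
\end{lemma}
\begin{IEEEproof}
We may replace $Y$ by $Y_n$. After an arbitrarily small perturbation of the law and a rescaling of $Y$, all conditional probabilities of the signs are multiples of $1/q$ for some integer $q$. Let $L$ be a large multiple of $q$, and put $H_i=L^{2(n-i)}$ and $H=H_0$.

Divide the slots $1,\ldots,H$ into level-$i$ blocks of length $H_i$. Each level-$i$ block carries a value of $(\sigma_0,\ldots,\sigma_i)$, assigned recursively as follows. Inside a level-$(i-1)$ block, group the level-$i$ blocks into \emph{periods} of $q$ consecutive blocks. In each period, assign $\sigma_i$ with its conditional frequencies. The signs at a uniformly random slot then have the given law. Define $d$ by $d_t-d_{t-1}=Y_n(t)$ and $\min d=0$.

The fleet consists of CGs $j=0,\ldots,n$, with $R_j=\rho_j-\rho_{j-1}$, $\rho_{-1}=0$, and $G_j=LH_jR_j$. For a lag $\tau\le H$, let $i$ be the largest index with $\tau\le LH_i$. Then $\Omega(\tau)\ge\rho_i\tau$.

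If $i=n$, every swing over $\tau$ slots is at most $\rho_n\tau$. If $i<n$, the difference $Y_n-Y_i$ sums to zero over each period of length $qH_{i+1}$. An interval meets at most two incomplete periods, so every swing is at most
\[
\rho_i\tau+4q\rho_nH_{i+1}\le(\rho_i+4q\rho_n/L)\tau .
\]
Hence $d/(\gamma(1+\eta))$ passes the test with factor $\gamma$, where $\eta=4q\rho_n/(L\rho_0)$. Let $g_0,\ldots,g_n$ follow this load.

Multiply the increments of the balance equation by $\sigma_n(t)$ and average over $t$. The load gives $\E[\sigma_nY]/(\gamma(1+\eta))$. CG $0$ gives at most $\rho_0$. For $j\ge1$, write $\sigma_n=(\sigma_n-\sigma_{j-1})+\sigma_{j-1}$. The sign $\sigma_{j-1}$ is constant on each level-$(j-1)$ block, where the increments of $g_j$ sum to at most $G_j$ in absolute value. So CG $j$ gives at most
\[
R_j\E|\sigma_n-\sigma_{j-1}|+G_j/H_{j-1}=R_j\big(\E|\sigma_n-\sigma_{j-1}|+1/L\big).
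\]
Letting $L\to\infty$ proves the lemma.
\end{IEEEproof}

We now construct the extremal signs. For $\theta\in[-D,D]$, define
\[
v(\theta)=\frac{1-\sin\theta}{\cos\theta},\quad
\nu(\theta)=\frac{1+\theta/\cos\theta}{2v(\theta)},\quad
h(\theta)=\frac k{v(\theta)} .
\]
Direct differentiation gives
\begin{align}
(v\nu)'(\theta)&=\frac{1+\theta\tan\theta}{2\cos\theta}=\frac{\nu(\theta)+\nu(-\theta)}2,\label{eq:nu}\\
v(\theta)h'(\theta)&=\frac k{\cos\theta}=\frac{h(\theta)+h(-\theta)}2 .\label{eq:h}
\end{align}
Because $D=\cos D$, the increasing function $v\nu$ equals $0$ at $-D$ and $1$ at $D$. Thus $\nu\ge0$, and \eqref{eq:nu} gives $\int\nu=1$. Also, $h>0$, $h(D)=1$, and $h(-\theta)=kv(\theta)$.

Consider the following Markov process $(\theta(t),\sigma(t))$ in continuous time. It starts with $\theta(0)$ drawn from $\nu$ and $\sigma(0)=1$. The coordinate $\theta$ moves with velocity $v(\theta)$. At rate $1/2$, the state jumps to $(-\theta,-\sigma)$. At the time $\zeta$ when $\theta$ reaches $D$, the process is frozen.

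The density $P(t,\theta)$ of the unfrozen process solves
\[
\partial_tP+\partial_\theta(vP)=\tfrac12\big(P(t,-\theta)-P(t,\theta)\big),\qquad P(t,-D)=0 .
\]
This equation has a unique bounded solution with the given initial value, obtained by integrating along the motion and iterating over the number of jumps. By \eqref{eq:nu}, that solution is $e^{-t}\nu(\theta)$. In particular, $\Pr(\zeta>t)=e^{-t}$.

By \eqref{eq:h}, $X(t)=\sigma(t)h(\theta(t))$ is a bounded martingale, and its limit is the final sign $\sigma(\infty)$. Also by \eqref{eq:h}, the drift of $h(\theta(t))$ before freezing is $h(-\theta)=kv(\theta)$. Therefore
\begin{align}
\E|\sigma(\infty)-\sigma(t)|&=1-\E[X(t)\sigma(t)]=1-\E h(\theta(t))\nonumber\\
&=\int_t^\infty e^{-s}ds\int_{-D}^Dkv\nu\,d\theta=kDe^{-t}.\label{eq:err}
\end{align}
Since the sign flips at rate $1/2$, the process $Z(t)=\sigma(t)e^{\min\{t,\zeta\}}$ is also a martingale, and $|Z(t)|\le e^t$. Moreover,
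\begin{align}\label{eq:gain}
\E[\sigma(\infty)Z(T)]=\E[X(T)Z(T)]\ge\E[e^\zeta;\zeta\le T]=T .
\end{align}

Fix $\delta>0$. Apply Lemma~\ref{lem:embed} with $\sigma_i=\sigma(i\delta)$ for $i<n$, $\sigma_n=\sigma(\infty)$, $Y=Z(n\delta)$, and $\rho_i=e^{i\delta}$. By \eqref{eq:err} and \eqref{eq:gain},
\[
n\delta\le\gamma\big(1+n(e^\delta-1)kD\big).
\]
Letting $n\to\infty$ and then $\delta\to0$ gives $\gamma\ge1/(kD)=\gamma_*$.

\section{Proof of Proposition~\ref{pro:peak}}\label{app:peak}
If the peak imbalance is $e$, then $|d_t-d_s|\le\Omega(t-s)+2e$, so $e\ge\epsilon(1)$. For the other direction, let
\[
d_t'=\epsilon(\gamma_*)+\min_s\{d_s+\Omega(|t-s|)/\gamma_*\}.
\]
Then $|d_t'-d_t|\le\epsilon(\gamma_*)$. Since $\Omega$ is subadditive and nondecreasing, $d'$ satisfies \eqref{eq:test} with factor $\gamma_*$. Clipping $d'$ to $[0,\bar G]$ preserves both facts, and Theorem~\ref{th:main}.1 applies.

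\section{Proof of Lemma~\ref{lem:split}}\label{app:split}
By Farkas' lemma, it suffices to show for all $\alpha_j,\beta_j\ge0$ that
\[
\sum_iF(G_i',R_i')\le\sum_j(\alpha_jG_j+\beta_jR_j),
\]
where $F(G,R)=\min_j\{\alpha_jG+\beta_jR\}$. The function $F(\cdot,1)$ is nonnegative, nondecreasing, concave, and piecewise linear. So $F$ is a nonnegative combination of $G$, $R$, and functions $\min\{G,R\tau\}$.

For each of these functions, the sum over the pairs $(G_i',R_i')$ is at most the sum over the pairs $(G_j,R_j)$. This is the hypothesis, together with its limits as $\tau\to\infty$ and $\tau\to0$. Hence $\sum_iF(G_i',R_i')\le\sum_jF(G_j,R_j)$, which is at most the required sum.

\section{Proof of Theorem~\ref{th:rt}}\label{app:rt}
We use the following estimate here and in Appendix~\ref{app:k}:
\begin{align}\label{eq:geo}
\frac{\Gamma+1}{\Gamma-1}\cdot\frac1m\sum_{l=1}^m\Gamma^{l/m}\le\Gamma^{1/m}\,\frac{\Gamma+1}{\ln\Gamma}=\Gamma_m .
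\end{align}

1) \emph{The shares exist.} Fix $\tau>0$ and let $\rho$ be the right derivative of $\omega$ at $\tau$, so that $\omega(\tau)=E(\rho)+\rho\tau$. By telescoping, $\sum_iG_i'=2\bar\omega$. If $\rho=0$, this equals $2\omega(\tau)\le\Omega(\tau)$.

Otherwise, $\min_jR_j/\Gamma_m\le\rho\le\rho_0$. In each residue class modulo $m$, take the largest index $n$ with $\rho_n\ge\rho$. Bound $\min\{G_i',R_i'\tau\}$ by $G_i'$ for $i<n$, and by $R_i'\tau$ for $i\ge n$. The class then contributes at most
\[
\frac1m\Big(2E(\rho)+\frac{\Gamma+1}{\Gamma-1}\rho_n\tau\Big).
\]
In increasing order, the $m$ values $\rho_n$ are at most $\rho\Gamma^{1/m},\ldots,\rho\Gamma^{m/m}$. By \eqref{eq:geo}, the total is at most $2E(\rho)+\Gamma_m\rho\tau\le\Omega(\tau)$. So Lemma~\ref{lem:split} applies.

2) \emph{We have $|v_{i,t}-d_t|\le E_i$.} Suppose $v_{i,t}<d_t$, and let $s<t$ be the last slot with $v_{i,s}\ge d_s$. It exists because $v_{i,0}=d_0$. Since slot $s$, the signal $v_i$ has risen by $\rho_i$ in every slot. Hence $d_t-v_{i,t}\le\omega(t-s)-\rho_i(t-s)\le E_i$. The other case is symmetric.

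3) \emph{We have $|u_{i,t}-d_t|\le E_i$ and $|u_{i,t}-u_{i,t-1}|\le\rho_i$.} For $i>I$, this follows from $|d_t-d_0|\le\bar\omega$, $0\le d_t\le\bar G$, and the choice of $c$. Assume it for $i+m$. The interval onto which $v_{i,t}$ is clipped then contains a point within $E_i$ of $d_t$. The value $u_{i,t}$ lies between that point and $v_{i,t}$, which gives the first bound. Also, $u_i$ is the median of three signals whose increments are at most $\rho_i$ in absolute value, which gives the second.

4) \emph{The dispatch is feasible and balanced.} By construction and Step 3), $y_{i,t}\in[0,G_i']$ and $|y_{i,t}-y_{i,t-1}|\le R_i'$. Since $0\le c-\bar\omega\le\bar G-2\bar\omega$, constraints \eqref{eq:split} imply \eqref{eq:gen}. For $i\le0$ we have $E_i=0$ and so $u_{i,t}=d_t$. Telescoping in each residue class gives $\sum_iy_{i,t}=d_t-c+\bar\omega$. Finally, $\sum_jb_j=c-\bar\omega$, so $\sum_jg_{j,t}=d_t$.

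\section{Proof of Theorem~\ref{th:k}}\label{app:k}
Given a Banach couple, replace its norms by the Gagliardo norms $\|w\|_0=\sup_\tau K(\tau,w)$ and $\|w\|_1=\sup_\tau K(\tau,w)/\tau$, which may be infinite. This leaves $K$ unchanged. For two norms on a finite-dimensional space, it changes nothing.

\begin{lemma}\label{lem:sfl}
For each $m\ge1$, every $a\in A_0+A_1$ is the sum of an absolutely convergent series $\sum_lw_l$ in $A_0+A_1$ with
\begin{align}\label{eq:sfl}
\sum_l\min\{\|w_l\|_0,\tau\|w_l\|_1\}\le\Gamma_mK(\tau,a),\qquad\tau>0 .
\end{align}
The series is finite if $\|a\|_0$ and $\|a\|_1$ are finite.
\end{lemma}
\begin{IEEEproof}
Fix $\phi\in\{0,1/m,\ldots,1-1/m\}$. Let $\hat x$ be $x$ rounded up to the set $\{\Gamma^{n+\phi}:n\in\mathbb Z\}\cup\{0,\infty\}$. To each $v\in A_0+A_1$, associate the rounded pair of norms of $a-v$ in $\|\cdot\|_0$ and of $v$ in $\|\cdot\|_1$.

Every such pair is coordinatewise at least a minimal one. To see this, minimize the first coordinate without increasing the second, and then minimize the second. A positive infimum is attained by discreteness. A zero infimum is attained by $v=a$ or $v=0$, by the definition of the Gagliardo norms.

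Distinct minimal pairs differ in both coordinates. List them as $(P_l,Q_l)$, with $P_l$ increasing and $Q_l$ decreasing, and choose a corresponding $v_l$ for each. Omit $(0,\infty)$ if the other $P_l$ accumulate at $0$, and omit $(\infty,0)$ if the other $Q_l$ do. The list is then indexed by an interval of integers, and it is finite if both norms of $a$ are finite.

Put $w_l=v_l-v_{l+1}$. Toward the left end of the list, $v_l$ equals or tends to $a$. Toward the right end, it equals or tends to $0$. So $\sum_lw_l=a$, and
\[
\|w_l\|_0\le P_l+P_{l+1},\qquad\|w_l\|_1\le Q_l+Q_{l+1}.
\]

Take any $v$ for which $P=\|a-v\|_0$ and $Q=\|v\|_1$ are finite. Choose $n$ with $P_n\le\hat P$ and $Q_n\le\hat Q$. Use the first norm bound for $l<n$ and the second for $l\ge n$. Summing geometric series gives
\[
\sum_l\min\{\|w_l\|_0,\tau\|w_l\|_1\}\le\frac{\Gamma+1}{\Gamma-1}(\hat P+\tau\hat Q).
\]
Now collect the terms $w_l/m$ from all $m$ values of $\phi$. By \eqref{eq:geo}, the left-hand side of \eqref{eq:sfl} is at most $\Gamma_m(P+\tau Q)$. Taking the infimum over $v$ proves \eqref{eq:sfl}, and the case $\tau=1$ gives absolute convergence.
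\end{IEEEproof}

1) Apply Lemma~\ref{lem:sfl} to $(\Gamma/\Gamma_m)a$. Apply Lemma~\ref{lem:split} to the pairs $(\|w_l\|_0,\|w_l\|_1)$ with $w_l\ne0$, and put $a_j=\sum_l\lambda_{lj}w_l$. This divides $(\Gamma/\Gamma_m)a$ as required. Let $m\to\infty$ and use compactness.

2) Let $\gamma$ be a sufficient factor. Consider the space of $w\in\mathbb R^{\{0,\ldots,n\}}$ with $\sum_iw_i=0$. For $L>1$, equip it with the norms
\[
\|w\|_0=\sum_{i=1}^ni|w_i|,\qquad\|w\|_1=\sum_{i=0}^{n-1}L^{-i}|w_i| .
\]
Let $e_i$ be the coordinate vectors and $a=e_n-e_0$. Take the fleet $G_j=1$, $R_j=L^{1-j}$ for $1\le j\le n$. The decompositions $a=(e_i-e_0)+(e_n-e_i)$ give
\[
K(\tau,a)\le\min\Big\{n,\ \min_{i<n}(i+L^{-i}\tau)\Big\}\le\Omega(\tau).
\]
So $a=\sum_jw^j$ with $\|w^j\|_0\le\gamma$ and $\|w^j\|_1\le\gamma L^{1-j}$. Let $L\to\infty$ along a convergent subsequence. In the limit, $a=\sum_jw^j$, $\|w^j\|_0\le\gamma$, and $w^j$ is supported on $\{j-1,\ldots,n\}$.

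Put $\pi_0=0$ and $\pi_i=\ln i$ for $i\ge1$. Since $\ln x\le(1+x)/\Gamma$, we have $\pi_{i'}-\pi_i\le(i+i')/(\Gamma i)$ for $1\le i<i'$. Also, $\pi_{i'}-\pi_0\le i'$. Match the positive mass of $w^j$ with its negative mass. A unit matched between $i$ and $i'$ contributes $i+i'$ to $\|w^j\|_0$. Hence $\pi\cdot w^1\le\gamma$, and $\pi\cdot w^j\le\gamma/(\Gamma(j-1))$ for $j\ge2$. Summing gives
\[
\ln n=\pi\cdot a\le\gamma\Big(1+\frac1\Gamma\sum_{i=1}^{n-1}\frac1i\Big),
\]
and $n\to\infty$ yields $\gamma\ge\Gamma$.

3) In finite dimensions, $K(\tau,a_j)\le\gamma\min\{G_j,R_j\tau\}$ for all $\tau$ implies $\|a_j\|_0\le\gamma G_j$ and $\|a_j\|_1\le\gamma R_j$. So the couples in 2) show that the supremum is at least $\Gamma$.

For the upper bound, we use the known passage from the strong fundamental lemma to $K$-divisibility \cite{cwikel,cjm}. It states that if every $a\in A_0+A_1$ has a decomposition satisfying \eqref{eq:sfl} with a constant $C$ in place of $\Gamma_m$, then the $K$-divisibility constant of $(A_0,A_1)$ is at most $C$. Lemma~\ref{lem:sfl} supplies $C=\Gamma_m$ for every $m$, and $\Gamma_m\to\Gamma$.

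\end{document}
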